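# The Learnability Threshold for Rigid Lambek Grammars with One Division and One Primitive Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Foret and Le Nir proved that rigid Lambek grammars cannot be learned from strings in Gold's model. We locate the exact point where learning fails for grammars that have one division, one primitive type and no product. Over two or more letters, such rigid grammars of order at most $r$ are learnable if and only if $r\le 2$.

We also show that at order six these grammars generate every context-free language without the empty word, followed by an end marker. Every infinite language of this form is therefore a limit point. Both results hold for the original Lambek calculus and for the variant that allows empty sequences.

## 1 Introduction

A categorial grammar is *$k$-valued* if it gives each letter at most $k$ types, and *rigid* if $k=1$. Classical $k$-valued categorial grammars are learnable from strings (Kanazawa, 1998) in the model of Gold (1967). Foret and Le Nir (2002a) showed that this fails for the calculus $L$ of Lambek (1958) and for its variant $L_\emptyset$ with empty sequences. Their limit points use three letters and three primitive types. One division suffices in their construction for $L_\emptyset$, but the one for $L$ also uses the product.

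The product was eliminated in (Foret and Le Nir, 2002b). Béchet and Foret (2003) then gave product-free limit points for a range of calculi, from the non-associative one to pregroups. To our knowledge, no rigid limit point was known for $L$ with a single division and no product.

Non-learnability also follows from work on expressive power. Safiullin (2007) proved that rigid $L$-grammars with a compound target type generate all context-free languages without the empty word; see (Kuznetsov, 2017) for a detailed proof. Kuznetsov (2021) obtained the same for product-free $L_\emptyset$. These constructions use both divisions. One division and one primitive type were known to suffice when a letter may have many types (Kuznetsov, 2012).

This paper studies rigid grammars whose types are built from $/$ and the principal type $S$ alone. We prove the following, in both $L$ and $L_\emptyset$.

- At order three there is a limit point over two letters (Section 3).
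- At order at most two there is a learning algorithm over every finite alphabet (Section 4). The restriction on primitive types cannot be dropped here.
- At order six one obtains $Mc$ for every context-free $M\subseteq\Sigma^+$ and every new letter $c$. In particular, Safiullin's theorem holds with one division, one primitive type and bounded order (Section 5).

Section 2 fixes the notation, and Section 6 states the resulting classification.

## 2 Background

### 2.1 Categorial grammars

**Types.** Unless stated otherwise, types are *unidirectional*: they are built from primitive types, among them $S$, using only $/$. The *order* is given by $o(p)=0$ and $o(B/A)=\max(o(B),o(A)+1)$. The order of a grammar is the largest order of its types.

**Derivations.** We use the axioms $A\vdash A$ and the rules

$$\frac{\Gamma,A\vdash B}{\Gamma\vdash B/A}\ (/r)\qquad\qquad\frac{\Pi\vdash A\qquad\Theta,B,\Theta'\vdash C}{\Theta,B/A,\Pi,\Theta'\vdash C}\ (/l).$$

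Antecedents must be nonempty in $L$ and may be empty in $L_\emptyset$. Both calculi admit cut and substitution of types for primitive types. Adding $\backslash$ and the product does not change which unidirectional sequents are derivable. A statement that names no calculus applies to both.

**Language.** A grammar $G$ is a finite relation between a finite alphabet $\Sigma$ and types. Its language $\mathcal L(G)$ consists of the nonempty words whose letters have types forming a sequence that derives $S$. For a rigid grammar, $\tau(w)$ is the sequence of types of the letters of $w$.

**Notation.** Each type has a unique expression

$$p\langle A_1,\dots,A_n\rangle=(\cdots(p/A_n)/\cdots)/A_1\qquad(n\ge0),$$

and the $A_i$ are its *arguments*. Powers denote repetition, and we put $X_m=S\langle S^m\rangle$.

We write $\Gamma\rhd A_1,\dots,A_n$ if $\Gamma$ splits into consecutive *pieces* $\Gamma_1,\dots,\Gamma_n$ with $\Gamma_i\vdash A_i$. For $n=0$ this means that $\Gamma$ is empty.

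### 2.2 Some useful properties

Both tools of this subsection are standard.

**Weights.** Put $\omega(p)=1$ for primitive $p$ and $\omega(B/A)=\omega(B)-\omega(A)$, and add weights along sequences. By induction on derivations, $\Gamma\vdash C$ implies $\omega(\Gamma)=\omega(C)$. This is van Benthem's count invariant. It also holds for any other values on the primitive types. It extends to the full calculi by $\omega(A\backslash B)=\omega(B/A)$ and $\omega(A\bullet B)=\omega(A)+\omega(B)$.

**Lemma 1 (Decomposition).**

(a) *$\Gamma\vdash p\langle\Delta\rangle$ iff $\Gamma,\Delta\vdash p$. In $L$ we assume here that $\Gamma$ is nonempty.*

(b) *$\Gamma\vdash p$ iff $\Gamma$ has the form $p\langle\Delta\rangle,\Gamma'$ with $\Gamma'\rhd\Delta$.*

*Proof.* For (a), use $(/r)$ in one direction, and cut with $p\langle\Delta\rangle,\Delta\vdash p$ in the other.

In (b), sufficiency follows from $(/l)$. For necessity we use induction on a derivation. The axiom case is clear. Otherwise the last rule is $(/l)$, with premises $\Pi\vdash A$ and $\Theta,B,\Theta'\vdash p$, and we apply the induction hypothesis to the second premise. If $\Theta$ is empty, then $B=p\langle\Delta\rangle$ and $B/A=p\langle A,\Delta\rangle$, so we add $\Pi$ as a first piece. If $\Theta$ is nonempty, then $B$ lies in a piece, and we apply $(/l)$ to that piece. ∎

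In particular, a sequence that begins with $S$ and derives $S$ has length one.

### 2.3 Learning and limit points

A class of grammars is *learnable from strings* if there is a computable map $\phi$ from finite sets of words to grammars of the class with the following property. For every enumeration $e_0,e_1,\dots$ of a nonempty language of the class, the grammars $\phi(\{e_0,\dots,e_n\})$ are eventually constant and generate that language.

A *limit point* is a language of the class that is the union of a strictly increasing infinite chain of languages of the class. A class with a limit point is not learnable (Gold, 1967; Kanazawa, 1998).

## 3 Rigid limit points of order three

### 3.1 Construction overview

**Definition.** Let $X=X_2=(S/S)/S$. For $n\ge1$, let $E_n=S\langle(X,S)^n,S\rangle$ and

$$G_n=\{\,b\mapsto E_2;\ \ c\mapsto S/E_{n+1}\,\},\qquad G_*=\{\,b\mapsto E_1;\ \ c\mapsto S/E_1\,\}.$$

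These grammars are rigid and have order three.

**Language.** In $L$ we shall obtain $\mathcal L(G_n)=\{cb^i:1\le i\le n\}$ and $\mathcal L(G_*)=cb^+$. In $L_\emptyset$, each language also contains $c$.

**Key points.** The type of $c$ supplies a stock of hypotheses, grouped in pairs $X,S$. Each $E_2$ uses up at least one pair, while $E_1$ need not use up any. Spare pairs can be discarded because $X,S,S\vdash S$. No empty antecedent is needed for this.

### 3.2 Corollaries

- Over two letters, rigid grammars of order at most three built from $S$ and $/$ have a limit point.
- Over one letter, the corresponding 2-valued grammars have a limit point. Indeed, giving the types of both $b$ and $c$ to a letter $a$ turns each word $cb^i$ into $a^{i+1}$.

### 3.3 Details of proofs

**Proposition 1 (Language description).** *Let $i$ range over the integers $i\ge1$ for $L$, and $i\ge0$ for $L_\emptyset$. Then $\mathcal L(G_n)=\{cb^i:i\le n\}$, and $\mathcal L(G_*)$ consists of all the words $cb^i$.*

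**Proof that every generated word has the form $cb^i$.** We have $\omega(X)=-1$, $\omega(E_n)=0$ and $\omega(S/E_n)=1$. A generated word therefore contains exactly one $c$. If it began with $b$, Lemma 1(b) would give a sequence of lexical types deriving $X$. No such sequence has negative weight.

**Proof of the condition on $i$.** For $j\in\{1,2\}$, $i\ge0$ and $n\ge1$, let $R_j(i,n)$ be the assertion

$$E_j^{\,i},(X,S)^n,S\vdash S.$$

By Lemma 1, for $i$ in the stated range, $G_n$ generates $cb^i$ iff $R_2(i,n+1)$, and $G_*$ generates it iff $R_1(i,1)$. All the assertions $R_j(0,n)$ hold, by repeated cuts with $X,S,S\vdash S$.

Let $i\ge1$. By Lemma 1(b), $R_j(i,n)$ is equivalent to

$$E_j^{\,i-1},(X,S)^n,S\ \rhd\ (X,S)^j,S.$$

The first piece has weight $-1$, so it is $E_j^{\,i-1},(X,S)^{m-1},X$ for some $1\le m\le n$. By Lemma 1(a), this piece derives $X$ iff $R_j(i-1,m)$. The other pieces must give

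$$S,(X,S)^{n-m},S\ \rhd\ S,(X,S)^{j-1},S.\tag{1}$$

For $j=1$, condition (1) holds with $m=n$. Hence $R_1(i,n)$ holds for all $i$.

For $j=2$, condition (1) holds with $m=n-1$. It fails with $m=n$, since there is then no piece of negative weight. Induction on $i$ now shows that $R_2(i,n)$ holds iff $i\le n-1$. ∎

## 4 Rigid grammars of order two

### 4.1 Overview

**Notation.** The *Parikh vector* of a word lists the number of occurrences of each letter. For a set $F$ of words, let $\Sigma_F$ be the set of letters occurring in $F$. Call $F$ *spanning* if its Parikh vectors span $\mathbb Q^{\Sigma_F}$. We abbreviate $\omega(\tau(v))$ to $\omega(v)$.

**Key points.** Every generated word has weight 1, so a spanning sample determines the weights of its letters. At order two, these weights bound the sizes of the types, apart from arguments of the form $q/q$ in $L_\emptyset$. With a single primitive type, every nonempty language is spanning. A finite sample therefore leaves only finitely many candidate languages. Choosing a minimal one in the limit is a standard method (cf. Angluin, 1980).

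### 4.2 Details of proofs

Let $G$ be rigid, unidirectional and of order at most two. Its types have the form

$$\tau(a)=p\langle q_1\langle\Pi_1\rangle,\dots,q_n\langle\Pi_n\rangle\rangle,\tag{2}$$

where the $\Pi_i$ are sequences of primitive types.

Call a possibly empty word $v$ *good* if $\tau(v),\Pi\vdash q$ for some primitive $q$ and some sequence $\Pi$ of primitive types. In that case $|\Pi|=1-\omega(v)$.

Suppose that $av$ is good, with witness $\Pi$. By Lemma 1, the sequence $\tau(v),\Pi$ splits into $n$ pieces $\tau(v_i),\Pi_i'$ such that

$$v=v_1\cdots v_n\qquad\text{and}\qquad\tau(v_i),\Pi_i',\Pi_i\vdash q_i.\tag{3}$$

Thus the $v_i$ are good. By induction on length, every occurrence of a letter in a good word begins a good factor of that word.

**Lemma 2 (Size of types).** *Let $w\in\mathcal L(G)$. Let $K$ be the maximum of $1-\omega(v)$ over the factors $v$ of $w$, including the empty one. If $a$ occurs in $w$ and has type (2), then $|\Pi_i|\le K$ for all $i$. In $L$ we have $n\le|w|+K$. In $L_\emptyset$, all but at most $|w|+K$ arguments have the form $q/q$.*

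*Proof.* Apply (3) to a good factor $av$ of $w$. It gives $|\Pi_i|\le1-\omega(v_i)\le K$. Since $|\Pi|\le K$, at most $|w|+K$ pieces are nonempty. An empty piece can occur only in $L_\emptyset$. It gives $\Pi_i\vdash q_i$, and hence $\Pi_i=q_i$. ∎

**Lemma 3 (Spanning).** *Suppose that $S$ is the only primitive type and that $M=\mathcal L(G)$ is nonempty. Then $M$ is spanning. If $M$ is finite, all its words have length one.*

*Proof.* Fix $w\in M$, and let $V$ be the span of the Parikh vectors of $M$. If $v$ is good, say $\tau(v),S^m\vdash S$, then cut gives $vw^m\in M$. So the Parikh vector of every good word lies in $V$.

Each $a\in\Sigma_M$ begins a good word $av_1\cdots v_n$ in which all the $v_i$ are good. Subtracting, we find that the Parikh vector of $a$ lies in $V$. Hence $M$ is spanning.

Now suppose that $w$ is a longest word of $M$ and that $|w|\ge2$. Write $w=av_1\cdots v_n$ as in (3), with $\Pi$ empty. Choose a nonempty $v_i$, with $\tau(v_i)\vdash X_m$ for the corresponding argument $X_m$. If $m\ge1$, then $v_iw^m$ is a longer word of $M$. If $m=0$, replacing $v_i$ by $w$ gives a longer word of $M$. Both cases are contradictory. ∎

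**Proposition 2 (Learnability).** *For every finite alphabet and every $r\le2$, the rigid grammars of order at most $r$ built from $S$ and $/$ are learnable from strings.*

*Proof.* In $L$, call every grammar of the class *reduced*. In $L_\emptyset$, call it reduced if no lexical type has two adjacent arguments $S/S$.

In $L_\emptyset$ we have $\vdash S/S$ and $S/S,S/S\vdash S/S$. By Lemma 1, merging two adjacent arguments $S/S$ therefore yields an interderivable type. So every language of the class has a reduced grammar.

Let $F$ be finite and spanning. Let $\mathcal C(F)$ be the set of reduced grammars of the class that assign types exactly to $\Sigma_F$ and generate all of $F$. The equations $\omega(w)=1$, for $w\in F$, have at most one solution for the weights of the letters. Lemma 2 then gives the computable bounds $|\Pi_i|\le K$ and $n\le2(|w|+K)+1$ in (2). Since derivability is decidable, $\mathcal C(F)$ is a finite set that can be computed from $F$.

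Fix an enumeration of all grammars, and define $\phi(F)$ as follows.

1. If all words of $F$ have length one, assign $S$ to each of them.
2. Otherwise, if $F$ is spanning and $\mathcal C(F)\ne\emptyset$, consider the members of $\mathcal C(F)$ that generate the fewest words of length at most $|F|$. Return the first of them.
3. In all other cases, return a fixed grammar.

Let $M$ be the target language. If $M$ is finite, the first clause identifies it, by Lemma 3.

If $M$ is infinite, then $|F|$ tends to infinity. By Lemma 3, the sample $F$ is eventually spanning with $\Sigma_F=\Sigma_M$. From then on $\mathcal C(F)$ can only shrink. It stabilizes at a finite set of grammars whose languages contain $M$, and at least one of these languages equals $M$. Each of the others contains a word outside $M$. Once $|F|$ exceeds the lengths of these finitely many words, the second clause always returns the first candidate that generates exactly $M$. ∎

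### 4.3 Several primitive types

In $L_\emptyset$, the order-two construction of Foret and Le Nir (2002a) shows that Proposition 2 needs its restriction on primitive types. The following example shows this for $L$ as well.

**Proposition 3 (A limit point of order two).** *Rigid unidirectional grammars of order at most two, with five letters and four primitive types, have a limit point.*

*Proof.* Consider these grammars, for $n\ge0$.

| | $a$ | $b$ | $c$ | $d$ | $e$ |
|---|---|---|---|---|---|
| $H_n$ | $S/(r\langle q,p^n\rangle)$ | $r\langle p^{n+1}\rangle$ | $p$ | $p/q$ | $q\langle q,p\rangle$ |
| $H_*$ | $S/r$ | $r/p$ | $p\langle p,q\rangle$ | $p$ | $q$ |

Read a type $x\langle\Pi\rangle$ of order at most one as the rewriting rule $x\to\Pi$. By Lemma 1(b), a sequence of such types derives a primitive type $x$ iff it lists the rules of a leftmost rewriting of $x$ to the empty word. This gives $\mathcal L(H_*)=\{abc^ide^i:i\ge0\}$.

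A word of $\mathcal L(H_n)$ begins with $a$, by Lemma 1(b). Giving weight 1 to $S$ and weight 0 to $p,q,r$ shows that it contains no other $a$. Such a word $av$ is generated iff $\tau(v),q,p^n\vdash r$.

The rewriting must start with $b$, which leaves $p^{n+1}$. To bring $q$ to the front, $v$ must continue with $c^id$ for some $i\le n$, which leaves $qp^{n-i}$. After that, $e$ is the only applicable letter, and $e^j$ leaves $qp^{n-i+j}$. The types $q,p^n$ erase this word iff $j=i$.

Hence $\mathcal L(H_n)=\{abc^ide^i:0\le i\le n\}$, and $\mathcal L(H_*)$ is a limit point. ∎

## 5 Rigid limit points from context-free languages

### 5.1 Construction overview

Let $M\subseteq\Sigma^+$ be context-free and let $c\notin\Sigma$. We use the double Greibach normal form theorem (Rosenkrantz, 1967; Engelfriet, 1992): one can construct a context-free grammar for $M$ in which every right-hand side begins and ends with a terminal. A single terminal is allowed as a right-hand side. Fix such a grammar, with nonterminals $N$ and start symbol $Z$.

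**Programs.** We use two disjoint sets of *symbols*.

- The *hard* symbols are the members of $N\cup\Sigma$, together with $\#$, $\mathsf{go}$ and $\mathsf{stop}$.
- The *soft* symbols are $\alpha,\beta,\delta$, together with a symbol $\hat Y$ for each $Y\in N$.

A *program* is a word made of symbols $y$ and barred symbols $\bar y$. For a word of symbols $W=y_1\cdots y_n$, put $\overline W=\bar y_n\cdots\bar y_1$. Let $\mathrm{soft}(W)$ be $W$ with its hard symbols erased.

For $\xi\in N\cup\Sigma$, put $C(\xi)=\#\alpha\beta\xi$. For a rule $\rho:Y\to a\xi_2\cdots\xi_n$ with $n\ge1$, put

$$W_\rho=\hat Y\,a\,C(\xi_2)\cdots C(\xi_n)\,\mathsf{go}.$$

Taking concatenations in any fixed order, define

$$\mathit{Guess}=\prod_{Y\in N}\big(Y\,\delta\,\mathsf{stop}\,\hat Y\ \overline{\mathsf{stop}}\ \overline Y\big),\qquad\mathit{Try}=\prod_\rho\big(\mathrm{soft}(W_\rho)\,\overline{W_\rho}\big),$$

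$$h(a)=\#\,\alpha\,\beta\ \mathit{Guess}\ a\,\delta\,\mathsf{go}\ \mathit{Try}\ \overline{\mathsf{go}}\ \overline{\mathsf{stop}}\ \bar\delta\quad(a\in\Sigma),\qquad f=\overline{C(Z)}.$$

We extend $h$ to words by concatenation.

**Levels.** A *levelled word* is a word in letters $q^{(i)}$ with $i\ge0$. A *reduction* deletes a factor $q^{(i+1)}q^{(i)}$. A word *cancels* if reductions turn it into the empty word $\varepsilon$. We regard programs as levelled words by setting

$$x=x^{(1)}x^{(2)},\quad\bar x=x^{(1)}x^{(0)}\quad(x\text{ hard}),\qquad s=s^{(2)}s^{(1)},\quad\bar s=s^{(0)}s^{(1)}\quad(s\text{ soft}).$$

**Types.** Treat each symbol $q$ as a primitive type, and add one more primitive type $t$. Translate levelled letters into sequences of types by

$$\theta(q^{(2)})=t/(t/q),\qquad\theta(q^{(1)})=t\langle t,q\rangle,\qquad\theta(q^{(0)})=(t,\ q/t),$$

and extend $\theta$ by concatenation.

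Number these primitive types $p_1=t,p_2,\dots$, and put $\Delta_i=(S^{i+1},X_{i+1})$. Let $\sigma$ be the substitution $p_i\mapsto S\langle\Delta_i\rangle$.

**Definition.** Put

$$\Phi_a=\sigma\theta(h(a))\quad(a\in\Sigma),\qquad\Phi_c=\big(\sigma\theta(f),\ \sigma t,\ \Delta_1\big).$$

The rigid grammar $G_M$ assigns the type $S/(S\langle\Phi_a\rangle)$ to each $a\in\Sigma\cup\{c\}$.

The types produced by $\theta$ have order at most two. The substitution adds at most two, and the last step adds two. So $G_M$ has order at most six, and it uses only $S$ and $/$.

**Language.** We shall obtain $\mathcal L(G_M)=Mc$ in both calculi.

**Key points.** The lexical types move the sequences $\Phi_a$ to the end of the antecedent, one after another. A letter can thus stand for a whole sequence of types without a product. That sequence encodes one step of a shift-reduce parser. $\mathit{Guess}$ may propose a constituent that begins at the current letter, and $\mathit{Try}$ may complete one that ends there.

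Three ingredients have earlier sources.

- Encoding all choices in one homomorphic image goes back to Greibach (1973). Vishnikin and Okhotin (2025) did this for rigid classical grammars with two divisions.
- Levelled words are the pregroup translation of types (Lambek, 1999). Savateev (2009) used such words for the one-division calculus.
- Reduction to one primitive type by a substitution is the method of Kuznetsov (2012). We prove the version that we need.

### 5.2 Corollaries

- If $M$ is infinite, then $Mc$ is a limit point for rigid grammars of order at most six built from $S$ and $/$. Indeed, the construction also applies to each member of a strictly increasing chain of finite sets with union $M$.
- Let $T=S/\tau(c)$, a type of order at most seven. For $w\in\Sigma^+$, we have $\tau(w)\vdash T$ iff $w\in M$. This is Safiullin's theorem with one division and one primitive type, and it needs no marker.

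### 5.3 Details of proofs

**Proposition 4 (Language description).** *For every context-free $M\subseteq\Sigma^+$, the grammar $G_M$ generates $Mc$ in both $L$ and $L_\emptyset$.*

We first analyse programs, then $\theta$, and then $\sigma$.

Inspection of the two-letter codes shows that each reduction of a program yields a program. The possible steps, for $x$ hard and $s$ soft, are exactly

$$\bar x\to\varepsilon,\quad x\bar x\to\bar x,\quad xx\to x,\qquad s\to\varepsilon,\quad s\bar s\to s,\quad\bar s\bar s\to\bar s.\tag{4}$$

In particular, $W\overline W$ cancels for every word $W$ of symbols.

A *run* executes a program on an initially empty stack, whose top is written on the right.

- An unbarred symbol is pushed.
- For hard $x$, the instruction $\bar x$ removes any top segment, possibly empty, made of copies of $x$ and soft symbols.
- For soft $s$, the instruction $\bar s$ removes a top segment of soft symbols, possibly empty, so that $s$ is then on top. We say that it *finds* this $s$. If this is impossible, the execution fails.

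A run is *accepting* if its final stack contains no hard symbol.

**Lemma 4 (Runs).** *A program that cancels has an accepting run.*

*Proof.* The empty program has one. We show that undoing a step of (4) preserves the existence of an accepting run.

For $\bar x\to\varepsilon$, $s\bar s\to s$ and $\bar s\bar s\to\bar s$, let the additional barred instruction remove nothing. For $x\bar x\to\bar x$, let $\bar x$ also remove the additional $x$.

For $s\to\varepsilon$, the stack receives an extra soft symbol. Follow the old run, and remove the extra symbol as soon as an instruction removes or finds something below it. This is always permitted.

For $xx\to x$, the stack receives an extra $x$ directly above another $x$. The instruction that removes the lower one can remove both. ∎

**Lemma 5 (Parsing).** *For $w\in\Sigma^*$, the program $h(w)f$ cancels iff $w\in M$.*

**Proof of sufficiency.** By (4), the factor of $\mathit{Guess}$ indexed by $Y$ reduces both to $\varepsilon$ and to $Y\delta\,\mathsf{stop}\,\hat Y$. The factor of $\mathit{Try}$ indexed by $\rho$ reduces both to $\varepsilon$ and to $\overline{W_\rho}$. Therefore $h(a)$ reduces to $\#\alpha\beta\,g\,a\,u$, where we may choose independently

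- $g=\varepsilon$, or $g=Y\delta\,\mathsf{stop}\,\hat Y$ for any $Y$;
- $u=\varepsilon$, or $u=\mathsf{go}\ \overline{W_\rho}\ \overline{\mathsf{stop}}\ \bar\delta$ for any $\rho$.

We claim that $h(v)$ reduces to $C(\xi)$ whenever $\xi\in N\cup\Sigma$ generates the terminal word $v$. The proof is by induction on the derivation tree. For a terminal, choose $g=u=\varepsilon$.

Suppose that the root uses the rule $\rho:Y\to a\xi_2\cdots\xi_n$. Choose the $g$ for $Y$ at the first letter of $v$ and the $u$ for $\rho$ at the last letter. If $n>1$, make the other choice at each of these two letters empty, and apply the induction hypothesis to the inner children. Since the first and last children are terminals, we obtain

$$C(Y)\ \delta\ \mathsf{stop}\ W_\rho\,\overline{W_\rho}\ \overline{\mathsf{stop}}\ \bar\delta,$$

which reduces to $C(Y)$. This proves the claim. For $w\in M$, the program $h(w)f$ thus reduces to $C(Z)\overline{C(Z)}$, which cancels.

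**Proof of necessity.** A *guess word* is a word in $\delta$, $\mathsf{stop}$ and the symbols $Y,\hat Y$ for $Y\in N$, in which every $\hat Y$ is immediately preceded by $Y\delta\,\mathsf{stop}$. Prefixes of guess words are guess words.

A *cell with label* $\xi\in N\cup\Sigma$ is a word $\#\,\pi\,g\,\xi\,\delta$, where $\pi$ is a prefix of $\alpha\beta$ and $g$ is a guess word. We prove the following invariant by induction on $w$.

> After any run of $h(w)$, the stack is a sequence of cells whose sequence of labels generates $w$.

Consider the execution of one more block $h(a)$.

*Before $\mathit{Try}$.* The instructions of $\mathit{Guess}$ cannot remove the newly pushed $\#$. They only append words $Y\delta\,\mathsf{stop}\,\hat Y$ and remove suffixes. So $\mathit{Try}$ starts on a stack $U\,\mathsf{go}$, where $U$ is the old stack followed by a cell labelled $a$.

*During $\mathit{Try}$.* We claim that between factors the stack has one of the forms

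$$U\,\mathsf{go}\,z\qquad\text{or}\qquad U'\,\mathsf{stop}\,z.\tag{5}$$

Here $z$ consists of soft symbols other than $\delta$. The stack $U'$ is obtained from $U$ by taking top cells whose labels spell the right-hand side of a rule, and replacing them by one cell labelled with its left-hand side.

The factor for $\rho:Y\to a'\xi_2\cdots\xi_n$ first pushes soft symbols other than $\delta$. It then executes

$$\overline{\mathsf{go}}\ \ \overline{C(\xi_n)}\cdots\overline{C(\xi_2)}\ \ \overline{a'}\ \overline{\hat Y}.$$

It cannot remove $\mathsf{stop}$. So it preserves either form in (5), unless its $\overline{\mathsf{go}}$ removes the $\mathsf{go}$ of the first form. In that case the stack becomes $U$, possibly without its last $\delta$.

Consider $\overline{C(\xi)}=\bar\xi\,\bar\beta\,\bar\alpha\,\overline\#$ acting on a sequence of cells that may lack its last $\delta$. The instruction $\bar\beta$ can succeed only if $\bar\xi$ has removed the top label, so that label is $\xi$. The $\beta$ found belongs to the top cell, because that cell's $\#$ is still present. After $\bar\alpha$, the stack ends in $\#\alpha$.

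The instruction $\overline\#$ must now remove this $\#$, since otherwise the next search for $\beta$ or $\hat Y$ would fail. Below this $\#$ it can remove at most one $\delta$. Thus $\overline{C(\xi)}$ removes exactly one cell, labelled $\xi$, and leaves a stack of the same kind.

Next, $\overline{a'}\ \overline{\hat Y}$ can succeed only if the top cell has label $a'$ and $\hat Y$ is found in its guess word. What remains of that cell is then

$$\#\,\pi\,g'\,Y\,\delta\ \mathsf{stop}\,\hat Y,$$

where $g'$ is a guess word. This is a cell labelled $Y$ followed by $\mathsf{stop}\,\hat Y$. The stack has the second form in (5), which proves the claim.

*After $\mathit{Try}$.* The word $z$ contains no $\delta$, and $\overline{\mathsf{go}}\ \overline{\mathsf{stop}}\ \bar\delta$ cannot remove a label. So $\bar\delta$ must find the last $\delta$ of $U$ or $U'$. The stack becomes $U$ or $U'$, and the invariant is preserved.

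If $h(w)f$ cancels, it has an accepting run by Lemma 4. As above, $f=\overline{C(Z)}$ requires a top cell labelled $Z$ and cannot remove the label of a lower cell. So the stack after $h(w)$ is a single cell labelled $Z$, and $w\in M$. ∎

**Lemma 6 (From cancellation to derivations).** *Let $u$ be a levelled word over the symbols, with levels at most two. In either calculus, $\theta(u),t\vdash t$ iff $u$ cancels.*

*Proof.* Suppose that $u$ cancels. We derive the sequent in $L$ by induction on $|u|$. The empty case is an axiom. Otherwise, the partner of the first letter gives a factorization $u=q^{(i+1)}v\,q^{(i)}v'$ in which $v$ and $v'$ cancel. By a cut with $\theta(v'),t\vdash t$, we may assume that $v'$ is empty.

For $i=0$ we need
$$t\langle t,q\rangle,\ \theta(v),\ t,\ q/t,\ t\vdash t.$$
This follows by Lemma 1(b) from $\theta(v),t\vdash t$ and $q/t,t\vdash q$.

For $i=1$ we need
$$t/(t/q),\ \theta(v),\ t\langle t,q\rangle,\ t\vdash t.$$
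By Lemma 1 this is equivalent to $\theta(v),t\langle t,q\rangle,t,q\vdash t$. It follows by cut from $t\langle t,q\rangle,t,q\vdash t$ and $\theta(v),t\vdash t$.

For the converse, let $v^\ell$ be the levelled word $v$ reversed, with all levels raised by one. Put $\gamma(p)=p^{(0)}$ and $\gamma(B/A)=\gamma(B)\gamma(A)^\ell$, and extend $\gamma$ to sequences. We check by induction on derivations that $\Gamma\vdash C$ in $L_\emptyset$ implies that $\gamma(C)^\ell\gamma(\Gamma)$ cancels.

- For an axiom, $v^\ell v$ always cancels.
- The rule $(/l)$ inserts the cancelling word $\gamma(A)^\ell\gamma(\Pi)$ into a cancelling word.
- The rule $(/r)$ moves the suffix $\gamma(A)$ to the front and raises its levels by two. This can be done one letter at a time. If $vp^{(i)}$ cancels, then $v=v_1p^{(i+1)}v_2$ where $v_1$ and $v_2$ cancel, so $p^{(i+2)}v$ cancels.

Now $\gamma\theta(q^{(i)})=t^{(0)}q^{(i)}t^{(1)}$ for $i=0,1,2$. If $\theta(u),t\vdash t$, then $t^{(1)}\gamma\theta(u)\,t^{(0)}$ cancels. Erasing all letters $t^{(j)}$ throughout this cancellation gives a cancellation of $u$. ∎

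**Lemma 7 (One primitive type).** *Let $\Gamma,\Gamma'$ be sequences of types over $p_1,p_2,\dots$. If $\sigma\Gamma,\Delta_j,\sigma\Gamma'\vdash S$ in $L_\emptyset$, then $\Gamma'$ is empty and $\Gamma\vdash p_j$ in $L_\emptyset$.*

*Proof.* We have $\omega(X_{i+1})=-i$ and $\omega(\Delta_i)=1$, so every type $\sigma A$ has weight 0. Also $\sigma(p_i\langle\Theta\rangle)=S\langle\sigma\Theta,\Delta_i\rangle$. It follows that

$$\sigma\Pi,S\vdash S\quad\text{only if }\Pi\text{ is empty}.\tag{6}$$

Otherwise Lemma 1(b) would require a piece deriving some $X_{i+1}$, although all available types have weight 0 or 1.

We use induction on the number of occurrences of primitive types in $\Gamma$. The sequence $\Gamma$ is nonempty, because $\Delta_j$ begins with $S$ and has length greater than one. Write $\Gamma=p_i\langle A_1,\dots,A_n\rangle,\Gamma_0$. Lemma 1(b) gives

$$\sigma\Gamma_0,\ S^{j+1},\ X_{j+1},\ \sigma\Gamma'\ \rhd\ \sigma A_1,\dots,\sigma A_n,\ S^{i+1},\ X_{i+1}.$$

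The prefixes of the left side have weight 0 within $\sigma\Gamma_0$. They have weights $1,\dots,j+1$ along $S^{j+1}$, and weight 1 afterwards. Hence the first $n$ pieces lie within $\sigma\Gamma_0$. So $\Gamma_0=\Gamma_1,\dots,\Gamma_n,\Pi$ with $\sigma\Gamma_m\vdash\sigma A_m$ for $1\le m\le n$.

The next $i+1$ pieces have total weight $i+1\ge2$. Therefore $i\le j$, and together they form $\sigma\Pi,S^{i+1}$. The first of them is $\sigma\Pi,S$, so $\Pi$ is empty by (6).

Applying Lemma 1(a) to the last piece gives

$$S^{j-i},\ X_{j+1},\ \sigma\Gamma',\ S^{i+1}\vdash S.$$

This antecedent cannot begin with $S$, so $i=j$. By Lemma 1(b), $\sigma\Gamma',S^{i+1}\rhd S^{i+1}$. The first piece here is $\sigma\Gamma',S$, so $\Gamma'$ is empty by (6).

Finally, write $A_m=p_l\langle\Theta\rangle$. From $\sigma\Gamma_m\vdash\sigma A_m$ we get $\sigma(\Gamma_m,\Theta),\Delta_l\vdash S$. The sequence $\Gamma_m,\Theta$ is smaller than $\Gamma$, so the induction hypothesis gives $\Gamma_m,\Theta\vdash p_l$, that is, $\Gamma_m\vdash A_m$. Lemma 1(b) now yields $\Gamma\vdash p_j$. ∎

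We can now prove Proposition 4. By Lemma 1,

$$S/(S\langle\Phi\rangle),\Gamma\vdash S\quad\text{iff}\quad\Gamma,\Phi\vdash S,$$

provided that $\Gamma$ is nonempty in the case of $L$. Applying this once for each letter gives

$$\tau(a_1\cdots a_n)\vdash S\quad\text{iff}\quad\Phi_{a_1},\dots,\Phi_{a_n}\vdash S.\tag{7}$$

This holds for $n\ge1$ in $L_\emptyset$. It holds for $n\ge2$ in $L$, since every $\Phi_a$ is nonempty. Derivability in $L$ implies derivability in $L_\emptyset$, so two inclusions suffice.

**Proof of $Mc\subseteq\mathcal L(G_M)$ in $L$.** Let $w\in M$. Lemmas 5 and 6 give $\theta(h(w)f),t\vdash t$. Substitution and Lemma 1(a) give $\sigma\theta(h(w)f),\sigma t,\Delta_1\vdash S$. Since $w$ is nonempty, (7) shows that $wc$ is generated.

**Proof of $\mathcal L(G_M)\subseteq Mc$ in $L_\emptyset$.** We have $\omega(\Phi_c)=1$, and $\omega(\Phi_a)=0$ for $a\in\Sigma$. By (7), a generated word therefore has the form $wcw'$ with $w,w'\in\Sigma^*$, and

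$$\sigma\big(\theta(h(w)f),t\big),\ \Delta_1,\ \sigma\theta(h(w'))\vdash S.$$

By Lemma 7, $w'$ is empty and $\theta(h(w)f),t\vdash t$. Lemmas 6 and 5 give $w\in M$. ∎

## 6 Conclusion and remarks

### 6.1 Learnability of subclasses

**Proposition 5 (Learnability threshold).** *Let $\Sigma$ be a nonempty finite alphabet, and let $k\ge1$ and $r\ge0$. Let $\mathcal U(\Sigma,k,r)$ be the class of $k$-valued grammars over $\Sigma$ whose types are built from $S$ and $/$ and have order at most $r$. The following hold in each of $L$ and $L_\emptyset$.*

1. *The class $\mathcal U(\Sigma,1,r)$ is learnable from strings iff $r\le2$ or $|\Sigma|=1$.*
2. *Let $\mathcal G$ be a class of $k$-valued Lambek grammars over $\Sigma$ that contains $\mathcal U(\Sigma,k,3)$. Its grammars may use $\backslash$, the product and further primitive types. Then $\mathcal G$ is learnable from strings iff $k=|\Sigma|=1$.*

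*In every non-learnable case, the class has a limit point.*

*Proof.* Section 3.2 supplies the limit points, with any extra letters left without types. Proposition 2 covers $r\le2$ in the first statement.

It remains to treat rigid grammars over $\{a\}$. If such a grammar generates $a^n$, then $n\,\omega(a)=1$, so $n=1$. The only nonempty language is thus $\{a\}$, and the constant learner returning $a\mapsto S$ succeeds. ∎

### 6.2 Further remarks

**Minimality.** The limit point of Section 3 uses one type per letter, one connective, one primitive type, two letters and order three. By Proposition 5, lowering either of the last two numbers makes the class learnable.

**Future work.** With one division and one primitive type, the least order at which rigid grammars generate all the languages $Mc$ lies between three and six, by Propositions 2 and 4. We have not determined it. At order two, we have not settled the $k$-valued classes with one primitive type for $k\ge2$, nor the least numbers of letters and primitive types in Proposition 3.
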